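# A Sharp Threshold for Minimizing Explicit $k$-Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how closely the minimum of a $k$-submodular function $f$ can be approached efficiently. We give a polynomial-time algorithm whose error is at most $\frac{k-2}{2k-2}(\max f-\min f)$.

For $k\ge3$ and functions given by circuits, achieving any smaller constant is polynomially equivalent to Unambiguous SAT. So is solving the dual problem in the Min-Max-Theorem of Huber and Kolmogorov, and their polyhedron is not well-characterized unless the polynomial hierarchy collapses. Under the randomized Exponential Time Hypothesis, no smaller constant is achievable in polynomial time even when $f$ is written out as a sum of tables of sufficiently large constant arity. Here the sum is $k$-submodular, but the individual tables need not be.

## 1 Introduction

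Submodular and bisubmodular functions can be minimized in polynomial time whenever they can be evaluated in polynomial time [GLS88, FI05]. In both cases a Min-Max-Theorem supplies a short proof of optimality.

**$k$-submodular functions** contain these two classes as the cases $k=1$ and $k=2$. Huber and Kolmogorov [HK13] extended the Min-Max-Theorem to all $k$ and introduced a polyhedron $P(f)$ containing the dual solutions. They asked whether membership in $P(f)$ has certificates that can be checked in polynomial time, and whether their theorem leads to efficient minimization.

**This work: the threshold.** Call $T$ a *$\delta$-minimizer* of $f$ if
$$f(T)-\min f\le\delta\,(\max f-\min f),$$
and put
$$\gamma_k:=\frac{k-2}{2k-2}.$$
Thus $\gamma_2=0$ and $\gamma_3=1/4$. We prove three results.

First, a $\gamma_k$-minimizer can be found in polynomial time from a value oracle (Section 3).

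Second, let $k\ge 3$ and $\delta<\gamma_k$, and let $f$ be given by a circuit that is promised to compute a $k$-submodular function. Then finding a $\delta$-minimizer, finding an optimal dual solution and testing membership in $P(f)$ are all equivalent to Unambiguous SAT. Moreover, $P(f)$ is well-characterized exactly if Unambiguous SAT has short refutations (Section 4).

Third, under the randomized Exponential Time Hypothesis, finding a $\delta$-minimizer remains intractable for $k$-submodular functions that are explicit sums of tables of constant arity $D=D(k,\delta)$ (Section 5). Such a function is determined by $O(n^D)$ of its values, so no lower bound on oracle queries can account for this hardness.

**Related work: algorithms.** A sum of bounded-arity terms can be minimized by linear programming if *every term* is $k$-submodular [TŽ12]. Our third result shows that, for $k\ge3$, this assumption cannot be weakened to $k$-submodularity of the sum. For $k\le2$ it can. Fujishige and Tanigawa [FT14] proved a Min-Max-Theorem with a convex dual set, and Hirai and Oki [HO16] described the set of minimizers. We know of no published hardness result for unconstrained $k$-submodular minimization. Approximation thresholds have been studied for maximization [ITY16, Che26].

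**Related work: techniques.** Hiding a random labelling is the method of [FMV11, ITY16]. Replacing it by a list-decodable encoding of a unique satisfying assignment is due to Dobzinski and Vondrák [DV12]. Our converse reduction uses the persistency argument familiar from [GK13, IWY16].

Section 5 combines a tensor version of the Hadamard proof system [ALMSS98] with the local list decoder of [STV01]. Constant-query proofs of subexponential length based on polynomials also appear in [ABSSW25]. The additional difficulty here is that the resulting function has to satisfy every $k$-submodular inequality exactly.

**Recent related work.** Mizutani [Miz26] showed that submodular functions on products of modular lattices can be minimized in polynomial time. Our algorithm uses the ellipsoid method in the same way as that paper.

## 2 Definitions and Notations

Let $k\ge2$ be fixed, let $\mathfrak L$ be a set of $k$ *leaves*, and let $\mathfrak T=\mathfrak L\cup\{\mathbf o\}$. The operations $\sqcap,\sqcup$ on $\mathfrak T$ are idempotent and commutative. For distinct leaves $a,b$ they satisfy $a\sqcap b=a\sqcup b=a\sqcap\mathbf o=\mathbf o$ and $a\sqcup\mathbf o=a$. They act componentwise on $\mathfrak T^n$. We write $U\le T$ if $U\sqcap T=U$, we let $|T|$ be the number of leaves among the entries of $T$, and we put $\mathbf 0=(\mathbf o,\dots,\mathbf o)$.

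A function $f:\mathfrak T^n\to\mathbb R$ is *$k$-submodular* if
$$f(T\sqcap U)+f(T\sqcup U)\le f(T)+f(U)\qquad\text{for all }T,U.$$
We always assume $f(\mathbf 0)=0$, and inputs to algorithms are integer-valued. For each $T$, the restriction of $f$ to $\{U: U\le T\}$ is a submodular set function.

If $T_i=\mathbf o$, let $\Delta_{i\ell}f(T)$ be the increase of $f$ when $T_i$ is changed to the leaf $\ell$. By [HK13, Section 5] or [WŽ16], $f$ is $k$-submodular if and only if, wherever the expressions are defined,
$$\Delta_{i\ell}\Delta_{j\ell'}f\le0\quad(i\ne j)\qquad\text{and}\qquad\Delta_{i\ell}f+\Delta_{i\ell'}f\ge0\quad(\ell\ne\ell').\tag{1}$$

For $x\in\mathbb R^{n\times\mathfrak L}$ put $\bar x(T)=\sum_{i:T_i\ne\mathbf o}x_{iT_i}$, and let
$$P(f)=\{x:\ \bar x\le f,\ \ x_{i\ell}+x_{i\ell'}\le0\text{ for all }i\text{ and }\ell\ne\ell'\}.$$
The set $U(f)$ consists of those $x\in P(f)$ in which each row $i$ has one entry $c_i\ge0$ and all other entries equal to $-c_i$. For these, $\|x\|=\sum_ic_i$. The Min-Max-Theorem [HK13] states that $\min f=\max_{x\in U(f)}-\|x\|$.

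*Unambiguous SAT* asks whether a Boolean circuit $\varphi$ is satisfiable, under the promise that it has at most one satisfying assignment. The randomized reduction of Valiant and Vazirani [VV86] adds $O(N^2)$ gates to a circuit with $N$ inputs. It keeps unsatisfiable circuits unsatisfiable, and it makes a satisfiable circuit uniquely satisfiable with probability $\Omega(1/N)$.

We use the *randomized Exponential Time Hypothesis* in the form that 3-SAT with $N$ variables has no bounded-error algorithm with running time $2^{o(N)}$.

## 3 The Threshold for $k$-Submodular Functions

In this section we give the algorithm, and then the example from which all our lower bounds start.

### 3.1 The Algorithm

**Theorem 1.** *Given a value oracle for a $k$-submodular $f:\mathfrak T^n\to\mathbb Z$, a $\gamma_k$-minimizer can be found deterministically in time polynomial in $n$ and the bit length of the values of $f$.*

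We use the following consequence of the ellipsoid method, see [Miz26, Lemma 3.6].

**Lemma 1.** *Given an oracle for a map $\psi:\mathbb Q^V\to\{-M,\dots,M\}^V$, one can find in time polynomial in $|V|$ and $\log M$ a list of points with the following property. Every $\chi\in\{0,1\}^V$ satisfies $\psi(\pi)\cdot\chi\ge\psi(\pi)\cdot\pi$ for some listed point $\pi$.*

Indeed, run the strong nonemptiness algorithm of [GLS88] with $\psi$ as a separation oracle for the empty set, and list its queries. If the property failed for $\chi$, the same answers would be valid for the nonempty polyhedron $\{\chi\}$.

*Proof of Theorem 1.* Write $\gamma=\gamma_k$ and $V=[n]\times\mathfrak L$. Let $\chi_T\in\{0,1\}^V$ be the incidence vector of $T$, so that $x\cdot\chi_T=\bar x(T)$. All these vectors lie in
$$\Omega=\Big\{\pi\ge0:\ \sum_\ell\pi_{i\ell}\le1\text{ for all }i\Big\}.$$
For $\pi\notin\Omega$, let $\psi(\pi)$ be the outer normal of a violated constraint. Then $\psi(\pi)\cdot\chi_T<\psi(\pi)\cdot\pi$ for all $T$.

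For $\pi\in\Omega$, let $K_i$ be a leaf maximizing $\pi_{i\ell}$, and put
$$m_i=\pi_{iK_i}-\sum_{\ell\ne K_i}\pi_{i\ell},\qquad t_i=(1-\gamma)m_i+\gamma .$$
We have $2/k-1\le m_i\le1$, and the value of $\gamma$ gives $0\le t_i\le1$.

Number the coordinates so that $t_1\ge\dots\ge t_n$. Let $C_j=(K_1,\dots,K_j,\mathbf o,\dots,\mathbf o)$ and $y_j=f(C_j)-f(C_{j-1})$. Define $\psi(\pi)$ to have the entry $y_i$ at $(i,K_i)$ and the entry $-y_i$ at $(i,\ell)$ for $\ell\ne K_i$.

The vector $y$ is a greedy base [Edm70] of the restriction of $f$ below $K$. Both $T\sqcap K$ and $T\sqcup K$ lie below $K$. Hence, for every $T$,
$$f(T)\ge f(T\sqcap K)+f(T\sqcup K)-f(K)\ge\sum_{T_i=K_i}y_i+\sum_{T_i\in\{\mathbf o,K_i\}}y_i-\sum_iy_i=\psi(\pi)\cdot\chi_T .$$

Apply Lemma 1 and consider the incidence vector of a minimizer. Some listed point $\pi$, necessarily in $\Omega$, satisfies $\min f\ge\psi(\pi)\cdot\pi=\sum_im_iy_i$. With $t_0=1$ and $t_{n+1}=0$, we obtain
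$$(1-\gamma)\min f+\gamma f(K)\ge\sum_{i}t_iy_i=\sum_{j=0}^n(t_j-t_{j+1})f(C_j)\ge\min_jf(C_j).$$
So the best element of the chains of all listed points is a $\gamma$-minimizer. ∎

### 3.2 A Hidden Labelling

For the remainder of the paper, fix $k\ge3$ and $0\le\delta<\gamma_k$. The latter inequality says that $(1-\delta)(2/k-1)+\delta<0$. We can therefore fix a rational $\eta>0$ such that
$$(1-\delta)(2\theta-1)+\delta+3\eta<0,\qquad\text{where }\theta:=1/k+4\eta.\tag{2}$$
For $Z\in\mathfrak L^n$, let $a_Z(T)$ be the number of coordinates with $T_i=Z_i$. For $0\le t\le n$, define
$$h_{Z,t}(T)=|T|-2\,(a_Z(T)-t)^+,\qquad\text{where } z^+=\max\{z,0\}.$$

**Lemma 2.** *The function $h_{Z,t}$ is $k$-submodular. If $t\le\theta n$, all its $\delta$-minimizers have negative value.*

*Proof.* The difference $\Delta_{i\ell}h_{Z,t}(T)$ equals $1$ if $\ell\ne Z_i$. If $\ell=Z_i$, it lies in $[-1,1]$ and is nonincreasing in $a_Z(T)$. This gives (1). The second claim follows from $h_{Z,t}\le n$, $h_{Z,t}(Z)=2t-n$ and (2). ∎

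**Remark 1.** The constant in Theorem 1 is unconditionally optimal in the oracle model. Take $t=\lfloor\theta n\rfloor$ and a uniformly random $Z$. By Hoeffding's inequality, a fixed $T$ has $h_{Z,t}(T)\ne|T|$ with probability at most $e^{-32\eta^2n}$. Compare the run of an algorithm with its run on the function $|\cdot|$. With $q$ queries it finds a $\delta$-minimizer with probability at most $(q+1)e^{-32\eta^2n}$.

**Remark 2.** For integer $t$, the differences above show that $(h_{Z,t}+|\cdot|)/2$ is the rank function of a $k$-matroid in the sense of [HK13, Section 5].

We will twice need the following form of the Johnson bound.

**Lemma 3.** *Let $W_1,\dots,W_M\in\mathfrak L^b$ agree pairwise in at most $(1/k+\eta^2/2)b$ coordinates. If some $T\in\mathfrak T^b$ agrees with each of them in at least $(1/k+\eta)b$ coordinates, then $M\le2/\eta^2$.*

*Proof.* Represent the leaves by unit vectors with pairwise inner product $-1/(k-1)$, and $\mathbf o$ by the zero vector. Represent a word by the concatenation of its letters, divided by $\sqrt b$. With $c=k/(k-1)$, we have $\langle T,W_i\rangle\ge c\eta$ and $\langle W_i,W_j\rangle\le c\eta^2/2$ for $i\ne j$. All these vectors have length at most $1$. So $(Mc\eta)^2\le\|\sum_i W_i\|_2^2\le M+M^2c\eta^2/2$, and $c\ge1$ gives the claim. ∎

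## 4 Functions Given by Circuits

In this section $f$ is given by a Boolean circuit, with the promise that $f$ is $k$-submodular.

### 4.1 The Equivalence

We call $P(f)$ *well-characterized* if there is a polynomial-time verifier which, for every such circuit and every rational $x$, accepts some certificate of polynomial length if and only if $x\in P(f)$. We say that Unambiguous SAT *has short refutations* if there is such a verifier that accepts some certificate for every unsatisfiable circuit, and none for a uniquely satisfiable one.

**Theorem 2.** *Let $k\ge3$ and $0\le\delta<\gamma_k$. Each of the following problems is equivalent to Unambiguous SAT under deterministic polynomial-time Turing reductions whose queries respect the promises:*

1. *finding a $\delta$-minimizer of $f$;*
2. *finding a vector $x\in U(f)$ that minimizes $\|x\|$;*
3. *deciding whether a given rational vector lies in $P(f)$.*

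*Moreover, $P(f)$ is well-characterized if and only if Unambiguous SAT has short refutations. In that case the polynomial hierarchy collapses.*

### 4.2 Two Reductions

**Lemma 4.** *From an instance $\varphi$ of Unambiguous SAT one can construct in polynomial time a circuit for a function $f_\varphi$ with the following property. If $\varphi$ is unsatisfiable, then $f_\varphi=|\cdot|$. Otherwise $f_\varphi=h_{Z,\lfloor\theta n\rfloor}$ for some $Z$.*

*Proof.* Let $\varphi$ have $m$ inputs, and let $\mathbb F$ be the smallest field of order $2^s>2m/\eta^4$. Identify $\mathbb F$ with $\{0,1\}^s$ and $\mathfrak L$ with $\mathbb Z_k$. Encode $\beta\in\mathbb F$ by the word
$$E(\beta)=(\langle\beta,u\rangle\bmod k)_{u\in\mathbb Z_k^s}.$$
For $\beta\ne\beta'$, the integer vector $\beta-\beta'$ has an entry $\pm1$. So the two words agree in exactly a $1/k$ fraction of their coordinates.

For $w\in\{0,1\}^m$, let $R_w$ be the polynomial over $\mathbb F$ with coefficient vector $w$. Let $Z(w)$ be the concatenation of the blocks $E(R_w(\xi))$, $\xi\in\mathbb F$. Its length $n=2^sk^s$ is polynomial in $m$.

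Given $T$, we can list all $w$ with $a_{Z(w)}(T)>\theta n$ as follows. Collect the pairs $(\xi,\beta)$ such that block $\xi$ of $T$ agrees with $E(\beta)$ in a fraction at least $1/k+\eta$. By Lemma 3 there are $N\le2|\mathbb F|/\eta^2$ of them. For every $w$ to be listed, the graph of $R_w$ contains at least $\eta|\mathbb F|>\sqrt{mN}$ of these pairs.

The algorithm of Guruswami and Sudan [GS99] lists all polynomials of degree at most $m$ that pass through more than $\sqrt{mN}$ of $N$ given distinct pairs. It runs in deterministic time polynomial in $N$ and $|\mathbb F|$.

The circuit computes this list. If the list contains a satisfying assignment $w$, the circuit outputs $h_{Z(w),\lfloor\theta n\rfloor}(T)$. Otherwise it outputs $|T|$. This is correct because $h_{Z(w),\lfloor\theta n\rfloor}(T)=|T|$ for every unlisted $w$. ∎

For the converse, call $T$ *stable* if $f(U)>f(T)$ for all $U\le T$ with $U\neq T$. Stability can be tested by at most $n$ submodular minimizations. We can therefore construct in polynomial time a circuit $\varphi_j$ whose satisfying assignments correspond bijectively to the stable $T$ with $|T|=j$.

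Let $T^*$ be a minimizer of $f$ that is minimal with respect to $\le$. Since $f(T\sqcup T^*)\ge f(T^*)$, we have
$$f(T\sqcap T^*)\le f(T)\qquad\text{for all }T.\tag{3}$$

**Lemma 5.** *The circuit $\varphi_j$ is unsatisfiable for $j>|T^*|$. For $j=|T^*|$ its only solution is $T^*$.*

*Proof.* The labelling $T^*$ is stable. If $T$ is stable, then (3) forces $T\sqcap T^*=T$, that is, $T\le T^*$. ∎

### 4.3 Proof of Theorem 2

By Lemmas 2 and 4, each of the following is equivalent to satisfiability of $\varphi$: a $\delta$-minimizer of $f_\varphi$ has negative value; the minimum of $\|x\|$ over $U(f_\varphi)$ is positive; the zero vector is not in $P(f_\varphi)$. So Unambiguous SAT reduces to all three problems.

Conversely, query $\varphi_n,\varphi_{n-1},\dots$ and stop at the first satisfiable circuit. Recover its solution by fixing one input bit at a time. By Lemma 5, every query respects the promise and the result is $T^*$. This solves Problem 1.

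For Problem 3, first check the inequalities $x_{i\ell}+x_{i\ell'}\le0$. If they hold, $f-\bar x$ is $k$-submodular by (1). We clear denominators and minimize it.

For Problem 2, let $S=\{i:T^*_i\ne\mathbf o\}$, and let $g$ be the set function on $S$ obtained by restricting $f$ below $T^*$. It is minimized at $S$. By Edmonds' theorem [Edm70] it has a base $y\le0$, and such a base can be found in polynomial time [GLS88].

For $i\in S$, give row $i$ of $x$ the entry $-y_i$ at one leaf other than $T_i^*$, and the entry $y_i$ at all other leaves. Let the remaining rows be zero. Given $T$, let $A\subseteq S$ be the set of coordinates with $T_i=T_i^*$, and let $B\subseteq S$ be the set where $T_i$ is another leaf. By (3) we have $f(T\sqcup T^*)\ge g(S\setminus B)$. Hence
$$f(T)\ge g(A)+g(S\setminus B)-g(S)\ge y(A)-y(B)\ge\bar x(T).$$
So $x\in U(f)$ and $-\|x\|=y(S)=\min f$.

We turn to certificates. A certificate for $0\in P(f_\varphi)$ refutes $\varphi$. In the other direction, we certify $x\in P(f)$ by checking the inequalities $x_{i\ell}+x_{i\ell'}\le0$ and refuting the circuits $\varphi_1,\dots,\varphi_n$ built from $f-\bar x$. If $x\in P(f)$, then $T^*=\mathbf 0$ and they are all unsatisfiable. Otherwise one of them is uniquely satisfiable and has no refutation.

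Finally, short refutations give an Arthur–Merlin protocol for unsatisfiability of a circuit with $N$ inputs. Arthur applies the reduction of [VV86] independently $O(N)$ times, and Merlin must refute every resulting circuit. Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [BHZ87]. ∎

## 5 Sums of Bounded Arity

In this section we replace the circuit of Lemma 4 by a sum of tables, each of which reads only a constant number of coordinates.

### 5.1 The Lower Bound

**Theorem 3.** *Let $k\ge3$, $0\le\delta<\gamma_k$ and $\varepsilon>0$. There is a constant $D$ and a deterministic algorithm that maps a circuit $\varphi$ of size $m$, in time $2^{O(m^\varepsilon)}$, to a sum $f$ of integer tables of arity at most $D$, such that:*

1. *if $\varphi$ is unsatisfiable, then $f$ is $k$-submodular and $f\ge0$;*
2. *if $\varphi$ is uniquely satisfiable, then $f$ is $k$-submodular and all its $\delta$-minimizers have negative value.*

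**Corollary 1.** *Assume the randomized Exponential Time Hypothesis. For all $k\ge3$ and $0\le\delta<\gamma_k$ there is a $D$ such that no polynomial-time algorithm finds $\delta$-minimizers of $k$-submodular functions given as sums of tables of arity at most $D$.*

*Proof.* A 3-CNF formula with $N$ variables is a circuit of size $O(N^3)$. Apply [VV86], then Theorem 3 with $\varepsilon=1/4$, and then the supposed algorithm, stopped at its time bound. Repeat this $O(N)$ times, and accept if a labelling of negative value is found. This decides 3-SAT with one-sided error in time $2^{O(N^{3/4})}$. ∎

The rest of this section proves Theorem 3. We encode the satisfying assignment as a labelling $Z$ whose entries can be recovered, by reading a constant number of coordinates, from any $T$ that agrees with $Z$ often enough. The errors of this recovery will be so rare that they change each inequality in (1) by less than a small concave term can absorb.

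### 5.2 A Test with a Unique Solution

Fix an integer $r\ge5/\varepsilon$. Let $p\ge10r$ be a prime, to be fixed in Lemma 8, and let $\mathbb F=\mathbb F_p$. Two functions are *$\kappa$-close* if they differ on at most a $\kappa$ fraction of their domain. From now on $\varphi$ has at most one satisfying assignment. The construction itself does not use this promise.

**Lemma 6.** *There are a dimension $\nu=O(m^{5/r})$ and a randomized check that reads ten values, chosen nonadaptively, of a polynomial on $\mathbb F^\nu$ of degree at most $r$. If $\varphi$ is satisfiable, one polynomial $P^*$ always passes. Every other polynomial, and every polynomial if $\varphi$ is unsatisfiable, fails with probability at least $1/2$.*

*Proof.* Write $\varphi$ with NAND gates. Introduce a variable for each input and each gate, and a variable $a_1$ that stands for the constant $1$. Impose the equations

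- $a_i^2=a_1a_i$ for each input $i$,
- $a_1a_g=a_1^2-a_ia_j$ for each gate $g$ with inputs $i,j$,
- $a_1a_g=a_1^2$ for the output gate $g$.

Add dummy variables with equations $a_i^2=0$ until both variables and equations can be indexed by $[s]^r$, where $s=O(m^{1/r})$. Let $a_1$ have the index $(1,\dots,1)$. The system takes the form
$$\sum_{i,j\in[s]^r}\Gamma_{gij}a_ia_j=0\qquad(g\in[s]^r).$$
Its solutions with $a_1=1$ correspond bijectively to the satisfying assignments.

For $v=(v_1,\dots,v_r)\in(\mathbb F^s)^r$ and $i\in[s]^r$, put $v[i]=\prod_hv_{h,i_h}$. Any vector $a$ defines an $r$-linear form $A(v)=\sum_ia_iv[i]$, and every $r$-linear form arises in this way. Put
$$G(v,v',v'')=\sum_{g,i,j}\Gamma_{gij}\,v[g]\,v'[i]\,v''[j].$$
With $W=(\mathbb F^s)^{\otimes5}$, there is exactly one $r$-linear form $B$ on $W^r$ such that
$$B\big((v^1_h\otimes\dots\otimes v^5_h)_{h=1}^r\big)=G(v^1,v^2,v^3)\,A(v^4)\,A(v^5).\tag{4}$$
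For $u\in\mathbb F^s$ let $\iota(u)=\sum_{i,j\in[s]}u\otimes e_i\otimes e_j\otimes e_i\otimes e_j$, where the $e_i$ are the unit vectors. By (4),
$$B(\iota(v_1),\dots,\iota(v_r))=\sum_gv[g]\sum_{i,j}\Gamma_{gij}a_ia_j.$$
Hence $a$ is a solution with $a_1=1$ if and only if
$$B(\iota(v_1),\dots,\iota(v_r))=0\ \text{ identically},\qquad A(e_1,\dots,e_1)=1.\tag{5}$$

Let $\nu=r(s+s^5)$, and write points of $\mathbb F^\nu$ as $(v,w)\in(\mathbb F^s)^r\times W^r$. Given a polynomial $P$ of degree at most $r$, put $A(v)=P(v,0)$ and $B(w)=P(0,w)$. The check evaluates, at uniformly random arguments, the identities (4), (5) and
$$P(v,w)=A(v)+B(w),\qquad P\big((\lambda_hv_h)_h,(\lambda_hw_h)_h\big)=\lambda_1\cdots\lambda_r\,P(v,w).$$
This takes ten values of $P$.

The last identity, read formally, makes $A$ and $B$ $r$-linear. So all identities hold formally exactly when $P=A+B$ comes from a solution. We call that polynomial $P^*$. The identities have degree at most $5r$. By the Schwartz–Zippel lemma, a false one is detected with probability at least $1-5r/p\ge1/2$. ∎

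We now extend the check to arbitrary functions $Q:\mathbb F^\nu\to\mathbb F$.

The *degree test* chooses uniform $y,y'$ and checks that $\sum_{j=0}^{r+1}(-1)^j\binom{r+1}jQ(y+jy')=0$. Polynomials of degree at most $r$ always pass. By Rubinfeld and Sudan [RS96], there is a $\tau_0>0$, depending only on $r$, with the following property. If $Q$ fails with probability at most $\tau\le\tau_0$, then $Q$ is $2\tau$-close to a polynomial of degree at most $r$.

The *corrector* at a point $y$ chooses uniform $y',y''$ and reads $Q(y+ty'+t^2y'')$ for $t=1,\dots,2r+1$. It interpolates a polynomial in $t$ of degree at most $2r$ and returns its value at $0$. For every fixed $y$, the points read are uniform and pairwise independent. If $Q$ agrees at these points with a polynomial $P$ of degree at most $r$, the corrector returns $P(y)$.

The *full test* runs the degree test and the check of Lemma 6, obtaining each of the ten values from an independent run of the corrector. It reads $q_0=r+2+10(2r+1)$ values of $Q$. Put
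$$\tau=\min\{\tau_0,1/(8q_0)\},\qquad\kappa=\tau/(2q_0).$$
These constants do not depend on $p$.

**Lemma 7.** *If $Q$ is $\kappa$-close to $P^*$, it fails the full test with probability at most $\tau/2$. If $Q$ fails with probability less than $\tau$, then $\varphi$ is satisfiable and $Q$ is $2\tau$-close to $P^*$.*

*Proof.* The first claim is a union bound over the $q_0$ points read. In the second case, $Q$ is $2\tau$-close to some $P$ of degree at most $r$. The ten corrected values are those of $P$, except with probability $2\tau q_0\le1/4$. Unless $P$ is $P^*$, the test therefore fails with probability at least $1/2-1/4>\tau$. ∎

### 5.3 Local Recovery of the Hidden Labelling

The coordinates of our function are the pairs $(y,\mu)$, where $y\in\mathbb F^\nu$ and $\mu:\mathbb F\to\mathfrak L$ is any map. Thus $n=p^\nu k^p$. We call $y$ the *point* of the coordinate. If $\varphi$ is satisfiable, put
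$$Z_{(y,\mu)}=\mu(P^*(y)).$$

A *seed* $\sigma$ consists of a point $y_0$, a value $c\in\mathbb F$, and a map $\mu_z:\mathbb F\to\mathfrak L$ for every point $z$. Given $T\in\mathfrak T^n$, a seed defines a function $Q_\sigma:\mathbb F^\nu\to\mathbb F$ as follows.

For an argument $y$, put $y_t=y_0+t(y-y_0)$. Call a univariate polynomial $R$ of degree at most $r$ *admissible* if $R(0)=c$ and
$$\mu_{y_t}(R(t))=T_{(y_t,\mu_{y_t})}\quad\text{for at least }(1/k+2\eta)p\text{ values }t\ne0 .$$
Let $Q_\sigma(y)=R(1)$ for the first admissible $R$ in some fixed order, and $Q_\sigma(y)=0$ if there is none. Evaluating $Q_\sigma(y)$ reads $p-1$ coordinates of $T$, which are determined by $\sigma$ and $y$.

**Lemma 8.** *Let $p$ be large enough in terms of $k,\eta,r$. If $\varphi$ is satisfiable and $a_Z(T)\ge(1/k+3\eta)n$, then for a uniformly random seed, $Q_\sigma$ is $\kappa$-close to $P^*$ with probability at least $1/(2p)$.*

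*Proof.* Condition on $c=P^*(y_0)$. This event has probability $1/p$ and leaves the rest of the seed uniform. Let $y$ be uniform. By Markov's inequality it suffices to show that $Q_\sigma(y)\ne P^*(y)$ has probability $o(1)$ as $p\to\infty$, uniformly in $\varphi$ and $T$.

Each coordinate $(y_t,\mu_{y_t})$ is uniform. Any two of the points $y_t$ are independent, and the maps at distinct points are independent. So the indicators that $T$ and $Z$ agree at these coordinates have mean at least $1/k+3\eta$ and pairwise covariance at most $1/p$. By Chebyshev's inequality, $t\mapsto P^*(y_t)$ is admissible with probability $1-o(1)$.

It remains to exclude other admissible polynomials. We discard the event $y=y_0$, which has probability at most $1/p$. We may then choose the line $\Lambda$ through $y_0$ and $y$ first, and these two points on it last.

Associate with each polynomial $R$ of degree at most $r$ on $\Lambda$ the word $(\mu_z(R(z)))_{z\in\Lambda}$. Two distinct polynomials coincide at no more than $r$ points. At the remaining points their words agree independently with probability $1/k$. By Hoeffding's inequality and a union bound over at most $p^{2r+2}$ pairs, the words satisfy the hypothesis of Lemma 3 with probability $1-o(1)$.

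In that case at most $2/\eta^2$ of the words agree with $(T_{(z,\mu_z)})_{z\in\Lambda}$ in $(1/k+2\eta)p$ or more places. This list is fixed before $y_0$ is chosen, and it contains every admissible polynomial. A member other than $P^*|_\Lambda$ takes the value $P^*(y_0)$ at $y_0$ with probability at most $r/p$. So some other polynomial is admissible with probability at most $2r/(\eta^2p)$. ∎

We now fix such a $p$. For an integer $d$, consider the following procedure on input $T$.

1. Choose coordinates $i_1,\dots,i_d$ and seeds $\sigma_1,\dots,\sigma_d$, independently and uniformly.
2. For each seed $\sigma$, run the full test $d$ times on $Q_\sigma$. *Accept* the seed if fewer than $3\tau d/4$ runs fail.
3. For each seed $\sigma$ and each $i_j=(y,\mu)$, run the corrector $d$ times on $Q_\sigma$ at $y$. Apply $\mu$ to the most frequent result, breaking ties in a fixed way. Call this leaf the *guess* of $\sigma$ for $i_j$.
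4. If no seed is accepted, put $\tilde\alpha=0$. Otherwise let $\tilde\alpha$ be the fraction of indices $j$ for which $T_{i_j}$ equals the guess of the first accepted seed.

The procedure makes $q=O(d^3)$ queries to $T$, and their locations do not depend on $T$. Let $\alpha$ be the fraction of indices $j$ with $T_{i_j}=Z_{i_j}$. If $\varphi$ is unsatisfiable, put $\alpha=0$. We say that the procedure *errs* if $(\tilde\alpha-\theta)^+\ne(\alpha-\theta)^+$.

The next lemma bounds the error probability even after conditioning on two queries. This is what gives control over second differences.

**Lemma 9.** *The points of any two of the $q$ queries are independent and uniform. Conditioned on any values of these two points, the procedure errs with probability at most $\zeta_d=O(d^2)e^{-\Omega(d)}$. The implied constants do not depend on $\varphi$ or $T$.*

*Proof.* Consider the points of $i_1,\dots,i_d$ together with all arguments at which the functions $Q_\sigma$ are evaluated. By the definitions of the degree test and the corrector, they are uniform and pairwise independent. They are also jointly independent of the seeds.

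For a fixed seed and $t\ne0$, the map $y\mapsto y_t$ is a bijection. This proves the first claim, unless both queries belong to the same evaluation of $Q_\sigma$. In that case it holds because $(y_0,y)\mapsto(y_t,y_{t'})$ is a bijection for $t\ne t'$.

The randomness of the procedure consists of independent items: the coordinates $i_j$, the seeds, and the coins of each individual run in steps 2 and 3. The point of a query is determined by at most three items. It therefore suffices to bound the error probability when any six items are fixed arbitrarily. In every group of $d$ repetitions, at least $d-6$ remain free. By Hoeffding's inequality and a union bound, all of the following hold except with probability $O(d^2)e^{-\Omega(d)}$.

(a) No seed whose function fails the full test with probability at least $\tau$ is accepted. Every seed for which this probability is at most $\tau/2$ is accepted.

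(b) Every seed whose function is $2\tau$-close to $P^*$ guesses all $Z_{i_j}$ correctly. Here each free run of the corrector succeeds with probability at least $1-2\tau(2r+1)\ge3/4$.

(c) If $\varphi$ is satisfiable and $a_Z(T)\ge(1/k+3\eta)n$, then the function of some seed is $\kappa$-close to $P^*$. This uses Lemma 8.

(d) If $\varphi$ is satisfiable and $a_Z(T)<(1/k+3\eta)n$, then $\alpha\le\theta$.

Assume (a)–(d). If a seed is accepted, then (a), Lemma 7 and (b) give $\tilde\alpha=\alpha$. If none is accepted, then $\tilde\alpha=0$, and by (a) and Lemma 7 the hypothesis of (c) is false. So either $\varphi$ is unsatisfiable or (d) applies. In both cases $\alpha\le\theta$, and the procedure does not err. ∎

### 5.4 Proof of Theorem 3

Put $b(T)=3|T|/n-|T|^2/n^2$, and define
$$f(T)=\frac{|T|}n-2\,\mathbb E\,(\tilde\alpha-\theta)^++\eta\,b(T),$$
where the expectation is over the randomness of the procedure. We write $f=H+e+\eta b$, where
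$$H(T)=\frac{|T|}n-2\,\mathbb E\,(\alpha-\theta)^+,\qquad e(T)=2\,\mathbb E\big[(\alpha-\theta)^+-(\tilde\alpha-\theta)^+\big].$$
All these functions vanish at $\mathbf 0$.

If $\varphi$ is unsatisfiable, then $H=|\cdot|/n$. Otherwise, with $I=(i_1,\dots,i_d)$, we have $H(T)=\frac1d\,\mathbb E\,h_{Z_I,\theta d}(T_I)$. Identifying variables and averaging preserve $k$-submodularity. By Lemma 2, $H$ is $k$-submodular in both cases.

Next we bound the differences of $e$. For fixed randomness, the integrand $2[(\alpha-\theta)^+-(\tilde\alpha-\theta)^+]$ has absolute value at most $2$, and it is zero unless the procedure errs. Its second difference in coordinates $i\ne j$ vanishes unless one query reads $i$ and another reads $j$.

By Lemma 9, a given ordered pair of queries has the points of $i$ and $j$ with probability $(k^p/n)^2$. Conditioned on this, the procedure errs with probability at most $\zeta_d$ on each of the four labellings in the second difference. The same argument with one query applies to first differences. Hence
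$$|\Delta_{i\ell}\Delta_{j\ell'}e|\le\frac{8q^2k^{2p}\zeta_d}{n^2},\qquad|\Delta_{i\ell}e|\le\frac{4qk^p\zeta_d}n .$$
As $q=O(d^3)$, we can fix a constant $d$ for which these bounds are at most $\eta/n^2$ and $\eta/n$, respectively. In particular $|e|\le\eta$.

The first differences of $b$ are at least $1/n$, its second differences equal $-2/n^2$, and $0\le b\le2$. So $e+\eta b$ has nonnegative first differences and negative second differences. By (1) it is $k$-submodular, and hence so is $f$. Moreover,
$$0\le e+\eta b\le3\eta .$$

If $\varphi$ is unsatisfiable, this gives $f\ge0$. Otherwise $H(Z)=2\theta-1$ and $H\le1$. Every $\delta$-minimizer of $f$ then has value at most $(1-\delta)(2\theta-1)+\delta+3\eta$, which is negative by (2).

It remains to write $f$ down. Apart from the maps $\mu_z$ in the seeds, the procedure draws $O(\nu)$ field elements and $d$ maps $\mathbb F\to\mathfrak L$. It inspects at most $q$ of the maps $\mu_z$. Enumerating these choices expresses the expectation as a sum of $p^{O(\nu)}$ tables of arity at most $q$. The functions $|\cdot|$ and $b$ are sums of unary and binary tables. All entries are rational, with a common denominator of $O(\nu)$ bits, by which we multiply. The running time is $2^{O(\nu)}\mathrm{poly}(m)=2^{O(m^\varepsilon)}$, and we may take $D=q$. ∎

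## 6 Discussion

The Min-Max-Theorem holds for every $k$. For $k\ge3$ and functions given by circuits, however, feasibility of its dual solutions has no efficiently checkable certificates unless the polynomial hierarchy collapses. What carries over from the bisubmodular case is the error guarantee $\gamma_k$, and it is attained with greedy bases alone.

By Theorem 2, the circuit problem is NP-hard under deterministic Turing reductions if and only if Unambiguous SAT is. Replacing the randomized reduction by a deterministic one would therefore settle that question as well.

Two questions remain open. The reduction in Theorem 3 takes subexponential time, and we do not know whether a polynomial one exists. Also, our arity $D$ is very large. What is the smallest arity at which exact minimization becomes hard?
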